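# Node Fault Injection Learns Self-Repair: Convergence and Fault-Free Approximation Rates in Networks with Lateral Links

Claude

*Autonomous unpublished manuscript*

***Abstract*—Node fault injection is meant to produce networks that stay accurate when hidden nodes fail. Yet in a layered network with a linear output, independent stuck-at-zero faults leave a mean square error of order at least $1/m$, where $m$ is the width of the last hidden layer. We show that the same training method passes this barrier when each hidden node also receives linear lateral input from the preceding nodes. The objective function is then nonconvex. For given basis functions, we find its minimum in closed form and prove that every other stationary point is a strict saddle. For bounded data, random initial weights and small steps of order $1/t$, on-line training converges with probability one to this minimum. If sigmoid input weights are also trained, with weight decay, the limit is optimal for the basis functions that it ends with. When the basis functions are selected greedily, $m$ nodes failing at any rate $p$ attain, up to a constant independent of $p$, the fault-free approximation bounds for $(1-p)m$ nodes. For targets of finite variation norm and inputs with a bounded density on a ball in $R^n$, the error is $O(((1-p)m)^{-1-1/n})$ with sigmoid nodes and $O(((1-p)m)^{-1-3/n})$ with rectified linear nodes. Size is counted in nodes, and only hidden nodes fail.**

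***Keywords*—approximation rate; convergence; dropout; lateral links; node fault; self-repair**

## I. Introduction

A neural network on unreliable hardware needs spare nodes, and it needs a way of using them. The spares can be arranged by hand, through replication [1], [2] or error-correcting codes [3]. Alternatively, one can inject random node faults during training and leave the arrangement to the learning algorithm [4], [5]. This method is now widely used under the name dropout [6].

Ho, Leung and Sum [7] proved its convergence for radial basis function networks. Ho, Leung, Sum and Lau [8] treated the sigmoid multilayer perceptron (MLP) with weight decay. They derived the objective function and showed that the weights approach its stationary set. Senen-Cerda and Sanders [9] obtained convergence to stationary sets for projected dropout in deeper networks. Mianjy, Arora and Vidal [10] excluded spurious minima for shallow linear networks at small dropout rates.

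These results do not tell us whether fault injection can make efficient use of the nodes. Networks with random faults are universal approximators [11], but averaging out the faults is expensive. In a layered network the mean square error cannot fall faster than $1/m$ (Lemma 1). Yao [12] proved a related barrier for faulty links at every depth. Fault-free networks achieve faster rates [13], [14], so the useful fraction of a layered faulty network tends to zero as it grows. Whether training with faults can preserve capacity at scale was recently raised again in [15].

In this paper we give a positive answer for one simple architecture, in which the hidden layer of [8] is supplied with trainable gains and one-way linear lateral links. We prove the following.

1. **Optimal weights are learned.** For bounded data, random initial weights and small steps of order $1/t$, fault injection converges with probability one. The limit minimizes the error globally over the gains, lateral weights and output weights (Theorems 1–3). In the limit, the nodes correct the errors left by their failed predecessors.
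2. **The fault rate need not be known.** The error of the limit network is no larger at any lower fault rate. With any set of $f$ dead nodes, it is at most $p^{-f}$ times the error at the training rate $p$ (Theorem 4).
3. **The required number of nodes is determined within a factor of two.** For this architecture it is given by a weight decay problem and its log-determinant, for every target and every family of basis functions (Theorem 5).
4. **Fault-free approximation rates are attained.** With greedily selected basis functions, the network obeys the fault-free bounds of [13], [14] with $m$ replaced by $(1-p)m$, the expected number of working nodes (Theorem 6 and Corollary 1).

The mechanism has predecessors. The closest is the work of Boufounos, Oppenheim and Goyal [16], who design filters that pass the error of an erased frame coefficient to later coefficients. Compensation for lost neurons by recurrent links appears in [17]. Recursion (9) below is of the type known from estimation and control over erasure channels [18], [19]. A chain of $O(\log m)$ standby copies per node is an elementary way to pass the $1/m$ barrier, at a logarithmic cost. To our knowledge, the new results are that plain fault injection finds the best lateral compensation and that this compensation achieves the nonlinear approximation rates with no logarithmic cost.

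Section II defines the network and Section III the algorithm. Section IV analyzes the objective function, and Section V proves convergence. Section VI derives the fault tolerance of the trained network. Section VII concludes.

## II. Background

The pair $(\mathbf x,y)\in R^n\times R$ follows a distribution $P$ with bounded support. The uniform distribution on a finite training set is a special case. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$, and regard $y$ as an element of that space. Euclidean norms and the induced matrix norms are written $|\cdot|$.

### A. Network Model

Hidden node $i$ has a bounded basis function $\phi_i(\mathbf x)$ with $\|\phi_i\|>0$. The same function may occur at several nodes. Let $b_i=0$ if node $i$ is faulty and $b_i=1$ otherwise. A *lateral network* with $m$ nodes computes

$$z_i=g_i\phi_i(\mathbf x)+\sum_{j<i}l_{ij}\,b_jz_j,\qquad \tilde f=\sum_{i=1}^m d_i\,b_iz_i. \tag{1}$$

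A fault silences the whole node, including the lateral signal that it would pass on. No node is told which of the others have failed. The vector $\mathbf w$ collects the gains $g_i$, the lateral weights $l_{ij}$ and the output weights $d_i$. We consider two cases.

- **Case F.** The functions $\phi_i$ are arbitrary and fixed.
- **Case S.** Here $\phi_i(\mathbf x)=1/(1+\exp(-\mathbf a_i^T\mathbf x-c_i))$, and the vector $\boldsymbol\theta$ of all $\mathbf a_i,c_i$ is trained too.

Setting $g_i=1$ and $l_{ij}=0$ in Case S gives the MLP of [8]. If $\phi_i$ is a rectified linear function, then node $i$ is a maxout unit [20] with two pieces.

### B. Weight Decay Benchmark

For basis functions $\phi_1,\dots,\phi_k$, decay constants $\alpha_j>0$ and a target $h\in L^2(P)$, the fault-free weight decay problem is

$$J(h)=\min_{\boldsymbol\beta}\Big\{\Big\|h-\sum_j\beta_j\phi_j\Big\|^2+\sum_j\alpha_j\beta_j^2\Big\}. \tag{2}$$

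Its unique minimizer is characterized by $\langle e,\phi_j\rangle=\alpha_j\beta_j$ for all $j$, where $e=h-\sum_j\beta_j\phi_j$. Let $\phi\otimes\phi$ denote the operator $h\mapsto\langle\phi,h\rangle\phi$. Then

$$e=M^{-1}h,\qquad J(h)=\langle h,M^{-1}h\rangle,\qquad M=I+\sum_j\frac{\phi_j\otimes\phi_j}{\alpha_j}. \tag{3}$$

Since $M-I$ has finite rank, $\det M$ is well defined. For $\lambda>0$ and $s=\langle\phi,M^{-1}\phi\rangle$, the standard rank-one formulas are

$$\det(M+\lambda\,\phi\otimes\phi)=(1+\lambda s)\det M, \tag{4}$$

$$\langle h,(M+\lambda\,\phi\otimes\phi)^{-1}h\rangle=\langle h,M^{-1}h\rangle-\frac{\lambda\langle h,M^{-1}\phi\rangle^2}{1+\lambda s}. \tag{5}$$

## III. Training with Injected Node Faults

The variables $b_i$ are independent of each other and of $(\mathbf x,y)$. Each is zero with probability $p\in(0,1)$. Put $q=1-p$ and $\kappa=p/q$. Fault tolerance is measured by

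$$\mathcal E=E[(y-\tilde f)^2].$$

Let $\mathbf u=(\mathbf w,\boldsymbol\theta)$, with $\boldsymbol\theta$ absent in Case F. At step $t$, the algorithm draws an independent copy $\xi_t$ of $(\mathbf x,y,\mathbf b)$ and back-propagates through the faulty network:

$$\mathbf u(t+1)=\mathbf u(t)-\mu(t)\nabla\ell(\mathbf u(t);\xi_t),\qquad \ell=\tfrac12(y-\tilde f)^2+\tfrac\alpha2|\boldsymbol\theta|^2. \tag{6}$$

Here $\alpha>0$ in Case S. No decay is applied to $\mathbf w$. The mean update is a gradient step for

$$V(\mathbf u)=\tfrac12\mathcal E+\tfrac\alpha2|\boldsymbol\theta|^2. \tag{7}$$

The following elementary bound explains why lateral links are needed.

**Lemma 1:** *Consider a network of any depth whose linear output node reads only from a last hidden layer of $m$ nodes, with no links inside that layer. For all weights,*
$$\mathcal E\ge\frac{p}{p+qm}\operatorname{Var}(y).$$

**(Proof)** The output is $c+\sum_ib_ih_i$, where $(y,h_1,\dots,h_m)$ is independent of the faults $b_1,\dots,b_m$ of the last layer. Put $F=q\sum_ih_i$. By the Cauchy–Schwarz inequality,
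$$\mathcal E=E\Big[(y-c-F)^2+pq\sum_ih_i^2\Big]\ge E\Big[(y-c-F)^2+\frac{p}{qm}F^2\Big].$$
The pointwise minimum over $F$ is $p(y-c)^2/(p+qm)$. **Q.E.D.**

## IV. Objective Function

In this section the basis functions are held fixed. Starting from $Q_0=I$, define

$$s_i=\langle\phi_i,Q_{i-1}^{-1}\phi_i\rangle>0,\qquad Q_i=Q_{i-1}+\frac{\phi_i\otimes\phi_i}{\kappa s_i}. \tag{8}$$

Write $B_i(h,h')=\langle h,Q_i^{-1}h'\rangle$ and $B_i(h)=B_i(h,h)$. By (3), $B_i(h)$ is the value of problem (2) for $\phi_1,\dots,\phi_i$ with $\alpha_j=\kappa s_j$. We call this the *$i$-th decay problem* for $h$. By (4) and (5),

$$B_i(h)=B_{i-1}(h)-\frac{q\,B_{i-1}(h,\phi_i)^2}{s_i},\qquad \det Q_i=p^{-i}. \tag{9}$$

We also define linear maps $R_i$, which depend on $b_1,\dots,b_i$, by

$$R_0h=h,\qquad R_ih=R_{i-1}h-b_i\,\frac{B_{i-1}(h,\phi_i)}{s_i}\,R_{i-1}\phi_i. \tag{10}$$

Equation (10) is a rule for self-repair. The quantity $R_ih$ is the error made in reconstructing $h$ from the surviving nodes among the first $i$. Node $i$ emits $R_{i-1}\phi_i$, the part of its own basis function that its predecessors have failed to deliver. For example, if $y=\phi_1=\dots=\phi_m$, then $R_my=y\prod_i(1-b_i)$, and one surviving node is enough.

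**Lemma 2:** *Let $\eta_j^*=(b_j/q-1)R_{j-1}\phi_j$, and let $\boldsymbol\beta$ solve the $i$-th decay problem for $h$. Then*

$$R_ih=h-\sum_{j\le i}\beta_j(\phi_j+\eta_j^*),\qquad E[R_ih\mid\mathbf x,y]=Q_i^{-1}h. \tag{11}$$

**(Proof)** We use induction on $i$. The coefficient $\beta_i$ minimizes $B_{i-1}(h-\beta\phi_i)+\kappa s_i\beta^2$, so $\beta_i=qB_{i-1}(h,\phi_i)/s_i$. The other coefficients solve the $(i-1)$-th problem for $h-\beta_i\phi_i$. The right side of the first identity is therefore
$$R_{i-1}(h-\beta_i\phi_i)-\beta_i\eta_i^*=R_{i-1}h-\frac{\beta_i}{q}\,b_iR_{i-1}\phi_i=R_ih.$$
The second identity follows from (3), because each $\eta_j^*$ has conditional mean zero. **Q.E.D.**

The error $\mathcal E$ is a polynomial of degree $2m+2$ in $\mathbf w$. Its minima can nevertheless be described completely.

**Theorem 1:** *For any fixed basis functions,*

$$\min_{\mathbf w}\mathcal E(\mathbf w)=B_m(y)=\min_{\boldsymbol\beta}\Big\{\Big\|y-\sum_{i=1}^m\beta_i\phi_i\Big\|^2+\kappa\sum_{i=1}^ms_i\beta_i^2\Big\}. \tag{12}$$

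*If $\nabla\mathcal E(\mathbf w)=0$ and $\nabla^2\mathcal E(\mathbf w)$ is positive semidefinite, then $\mathbf w$ is a global minimizer, and $y-\tilde f=R_my$ for every fault pattern.*

**(Proof)** *Step 1: a change of variables.* Let $\psi_i=g_i\phi_i$ and $\eta_i=(b_i/q-1)z_i$, so that $b_iz_i=q(z_i+\eta_i)$. With the strictly lower triangular matrix $\mathbf L=(l_{ij})$, equation (1) gives
$$\mathbf z+\boldsymbol\eta=(I-q\mathbf L)^{-1}(\boldsymbol\psi+\boldsymbol\eta).$$
Define
$$\mathbf A=I-(I-q\mathbf L)^{-1},\qquad (A_{m+1,1},\dots,A_{m+1,m})=q\,\mathbf d^T(I-\mathbf A).$$
The matrix $\mathbf A$ is strictly lower triangular. The map from $(\mathbf L,\mathbf d)$ to $(A_{ij})_{1\le j<i\le m+1}$ is polynomial and has a polynomial inverse. We may therefore check the first and second order conditions in the variables $g_j,A_{ij}$.

Treat the output error as one more node by setting
$$\phi_{m+1}=\psi_{m+1}=y,\quad g_{m+1}=1,\quad z_{m+1}=y-\tilde f,\quad s_{m+1}=B_m(y).$$
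Then

$$z_i=\psi_i-\sum_{j<i}A_{ij}(\psi_j+\eta_j),\qquad i=1,\dots,m+1. \tag{13}$$

Let $v_i=E[z_i^2]$. Given $(\mathbf x,y,b_1,\dots,b_{j-1})$, the variable $\eta_j$ has mean zero and variance $\kappa z_j^2$. Hence the $\eta_j$ are orthogonal to each other and to $L^2(P)$, and

$$v_i=\|e_i\|^2+\kappa\sum_{j<i}A_{ij}^2v_j,\qquad e_i=g_i\phi_i-\sum_{j<i}A_{ij}g_j\phi_j,\qquad \mathcal E=v_{m+1}. \tag{14}$$

*Step 2: the minimum.* Suppose that $v_j\ge g_j^2s_j$ for all $j<i$. Then (14) gives
$$v_i\ge\|e_i\|^2+\sum_{j<i}\kappa s_j(A_{ij}g_j)^2\ge B_{i-1}(g_i\phi_i)=g_i^2s_i.$$
By induction, $\mathcal E\ge B_m(y)$. Equality holds if all gains are one and each row $i$ solves the $(i-1)$-th decay problem for $\phi_i$. This proves (12).

*Step 3: stationary points.* Define $\omega_{m+1}=1$ and $\omega_j=\kappa\sum_{i>j}\omega_iA_{ij}^2$. These numbers do not depend on the gains. Unrolling (14) yields

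$$\mathcal E=\sum_i\omega_i\|e_i\|^2,\qquad \frac{\partial\mathcal E}{\partial A_{ij}}=2\omega_i\big(\kappa A_{ij}v_j-g_j\langle e_i,\phi_j\rangle\big). \tag{15}$$

The second formula holds because row $i$ affects $\mathcal E$ only through $v_i$, whose total coefficient is $\omega_i$. Call $i$ *used* if $\omega_i>0$. If $i$ is used and $A_{ij}\ne0$, then $j$ is used.

Assume that the gradient vanishes and the Hessian is positive semidefinite. We prove by induction that every used $i$ satisfies

$$v_i=g_i^2s_i,\qquad z_i=g_iR_{i-1}\phi_i. \tag{16}$$

Fix a used $i$ and assume (16) for smaller used indices. We first show that

$$\langle e_i,\phi_j\rangle=\kappa s_jA_{ij}g_j\quad\text{for all }j<i. \tag{17}$$

The induction hypothesis gives $A_{ij}v_j=A_{ij}g_j^2s_j$. If $g_j\ne0$, then (17) follows from (15). If $g_j=0$, there are two cases.

*Case 1: $j$ is used.* Then $v_j=0$, so
$$\partial^2\mathcal E/\partial A_{ij}^2=2\omega_i(\kappa v_j+g_j^2\|\phi_j\|^2)=0.$$
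Also $\partial v_j/\partial g_j=0$, since the nonnegative function $v_j$ is at a minimum.

*Case 2: $j$ is not used.* Then $A_{kj}=0$ for every used $k>j$, including $k=i$. By (15), $\mathcal E$ is constant in $g_j$ when the other variables are fixed. Hence $\partial^2\mathcal E/\partial g_j^2=0$.

A positive semidefinite matrix with a zero diagonal entry has zeros in the corresponding row. In both cases we therefore obtain
$$0=\frac{\partial^2\mathcal E}{\partial A_{ij}\partial g_j}=2\omega_i\Big(\kappa A_{ij}\frac{\partial v_j}{\partial g_j}-\langle e_i,\phi_j\rangle\Big)=-2\omega_i\langle e_i,\phi_j\rangle,$$
which is (17).

By (17), the coefficients $A_{ij}g_j$ solve the $(i-1)$-th decay problem for $g_i\phi_i$. Thus (14) gives $v_i=g_i^2s_i$. The induction hypothesis also gives $A_{ij}\eta_j=A_{ij}g_j\eta_j^*$, so (13) and Lemma 2 give $z_i=g_iR_{i-1}\phi_i$. This proves (16), and $i=m+1$ gives the theorem. **Q.E.D.**

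Without lateral links, (14) gives the regularizer $\kappa\sum_i\|\phi_i\|^2\beta_i^2$, where $\beta_i=qd_ig_i$. Up to normalization and the decay term, this is the objective found in [8]. Lateral links replace the power $\|\phi_i\|^2$ by the unpredicted power $s_i$, which can be far smaller.

## V. Convergence of the Algorithm

**Assumption 1:** The initial vector $\mathbf u(0)$ is independent of the $\xi_t$ and has a density with bounded support. The step size is $\mu(t)=\mu_0/(t+t_0)$, where $\mu_0>0$ and $t_0\ge2$ is large enough for Lemma 4.

In Subsection A, $K$ denotes constants that depend only on $m,\alpha,\mu_0$ and on the bounds for the data, the basis functions and $\mathbf u(0)$. In particular, they do not depend on $t_0$. Put
$$\tau(t)=\sum_{r<t}\mu(r)\le\mu_0\log(t+t_0).$$

### A. Boundedness of the Weights

The boundedness argument of [8] relies on weight decay, which (6) does not apply to $\mathbf w$. We use instead the balance between incoming and outgoing weights, an invariant of gradient flow known from [21]. Define

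$$D_i(\mathbf w)=\Big(g_i^2+\sum_{j<i}l_{ij}^2\Big)-\Big(d_i^2+\sum_{k>i}l_{ki}^2\Big).$$

A nonempty set $\pi=\{j_1<\dots<j_r\}$ of nodes is a path, with weight $W_\pi=g_{j_1}l_{j_2j_1}\cdots l_{j_rj_{r-1}}d_{j_r}$. Expanding (1) gives

$$\tilde f=\sum_\pi W_\pi\,\phi_{\min\pi}(\mathbf x)\prod_{j\in\pi}b_j. \tag{18}$$

The monomials in (18) are linearly independent on $\{0,1\}^m$, and every fault pattern has positive probability. Hence there is $c(m,p)>0$ such that

$$E[\tilde f^2]\ge c(m,p)\,\min_i\|\phi_i\|^2\sum_\pi W_\pi^2. \tag{19}$$

**Lemma 3:** *(a) $|\mathbf w|^2\le K(|\mathbf d|^2+\max_i|D_i|)$. (b) A set of weight vectors on which all $D_i$ and all $W_\pi$ are bounded is itself bounded.*

**(Proof)** Let $X_i=g_i^2+\sum_{j<i}l_{ij}^2$. Then $X_i\le|D_i|+d_i^2+\sum_{k>i}X_k$, and backward induction gives (a).

Suppose that (b) fails. Along a sequence with $|\mathbf w|\to\infty$, the vectors $\mathbf w/|\mathbf w|$ have a limit point of norm one. By homogeneity, all $D_i$ and all $W_\pi$ vanish at that point. There, a node has a nonzero incoming weight if and only if it has a nonzero outgoing weight. Any nonzero weight can thus be extended backward to a gain and forward to an output weight. The resulting path has $W_\pi\ne0$, a contradiction. **Q.E.D.**

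**Lemma 4:** *If $t_0$ is sufficiently large, then for every initial vector in the support, every sequence of samples and faults, and every $t$,*

$$|D_i(\mathbf w(t))|\le K,\qquad |\mathbf w(t)|^2\le K(1+\tau(t)), \tag{20}$$

$$|\nabla\ell(\mathbf u(t);\xi_t)|\le K(1+\tau(t))^{m+2},\qquad \mu(t)\,|\nabla^2\ell(\mathbf u(t);\xi_t)|\le\tfrac12. \tag{21}$$

**(Proof)** By (18), the first and second derivatives of $(y-\tilde f)^2$ in $\mathbf u$ are bounded by

$$K(1+|\mathbf w|^2)^{m+1}, \tag{22}$$

uniformly in $\boldsymbol\theta$ and $\xi$. Let $N(t)=\sum_{r<t}\mu(r)^2|\nabla_{\mathbf w}\ell(\mathbf u(r);\xi_r)|^2$.

Multiplying the incoming weights of a node by a positive number and dividing its outgoing weights by the same number leaves $\tilde f$ unchanged. Hence $\nabla D_i$ is orthogonal to $\nabla_{\mathbf w}\ell$. Since $D_i$ is quadratic,
$$|D_i(\mathbf w(t))-D_i(\mathbf w(0))|\le N(t).$$
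Since $\tilde f$ is linear in $\mathbf d$, we have $-2\mathbf d^T\nabla_{\mathbf d}\ell=2(y-\tilde f)\tilde f\le y^2/2$. Therefore
$$|\mathbf d(t)|^2\le|\mathbf d(0)|^2+K\tau(t)+N(t).$$

Suppose that $N(t)\le1$. By Lemma 3(a), the bounds (20) hold up to time $t$. Then (22) gives
$$N(t+1)\le K\sum_{r\ge0}\frac{(1+\mu_0\log(r+t_0))^{2m+2}}{(r+t_0)^2},$$
which is at most one for large $t_0$. So (20) holds for all $t$, by induction.

For large $t_0$ we also have $\alpha\mu(t)\le1$. Then
$$|\boldsymbol\theta(t+1)|\le|\boldsymbol\theta(t)|+K\mu(t)(1+\tau(t))^{m+1},$$
so $|\boldsymbol\theta(t)|\le K(1+\tau(t))^{m+2}$. This gives the first bound in (21). The second follows from (22), because $\sup_t\mu(t)(1+\tau(t))^{m+1}\to0$ as $t_0\to\infty$. **Q.E.D.**

**Theorem 2:** *Under Assumption 1, $\sup_t|\mathbf u(t)|<\infty$ with probability one.*

**(Proof)** By (20) and (22), the Hessian of $V$ is bounded by $K(1+\tau(t+1))^{m+1}$ on the segment from $\mathbf u(t)$ to $\mathbf u(t+1)$. Taylor's formula and (21) give
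$$E[V(\mathbf u(t+1))\mid\mathbf u(0),\dots,\mathbf u(t)]\le V(\mathbf u(t))+\epsilon_t,$$
where $\epsilon_t=K\mu(t)^2(1+\tau(t+1))^{3m+5}$ is deterministic and summable. Thus $V(\mathbf u(t))+\sum_{r\ge t}\epsilon_r$ is a nonnegative supermartingale, and it is bounded with probability one.

On this event, (7) bounds both $\boldsymbol\theta(t)$ and $E[\tilde f^2]$. The norms $\|\phi_i\|$ then stay away from zero, in Case S because the arguments of the sigmoids are bounded. By (19), all path weights are bounded. Now apply (20) and Lemma 3(b). **Q.E.D.**

### B. Convergence Proof

We use the following special case of Tadić's theorem [22, Theorem 2.1, with $r=2$].

**Lemma 5 ([22]):** *Let $V$ be real analytic, and let*
$$\mathbf u(t+1)=\mathbf u(t)-\mu(t)(\nabla V(\mathbf u(t))+\zeta_t),$$
*where $\mu(t)>0$, $\mu(t)\to0$ and $\sum_t\mu(t)=\infty$. Suppose that $\sum_t\mu(t)\tau(t)^2\zeta_t$ converges with probability one. Then, with probability one on the event that $\mathbf u(t)$ is bounded, $\mathbf u(t)$ converges to a stationary point of $V$.*

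We must also exclude strict saddles. The injected noise can vanish at such a point, as it does at $\mathbf w=0$, so we rely on the random initial vector. The next lemma follows the pathwise change of variables of Qiu, Ma, Milzarek and Zhang [23]. We give a proof because their theorem assumes globally invertible update maps.

**Lemma 6:** *Under Assumption 1, the probability that $\mathbf u(t)$ converges to a point where $\nabla^2V$ has a negative eigenvalue is zero.*

**(Proof)** Fix the sequence $(\xi_t)$. By (21), each update map is a local diffeomorphism at every reachable state. It therefore carries a distribution with a density on those states to another distribution with a density. Hence, conditionally on $(\xi_t)$, every $\mathbf u(T)$ has a density.

Let $\mathbf H=\nabla^2V(\mathbf u^*)$ have a negative eigenvalue. Let $\Pi$ be the orthogonal projection onto its negative eigenspace, and let $-\lambda$ be its negative eigenvalue closest to zero. The matrices $\mathbf Z_t=\nabla^2\ell(\mathbf u^*;\xi_t)-\mathbf H$ are independent, bounded and centered. With probability one, the series $\mathbf S_t=\sum_{r\ge t}\mu(r)\mathbf Z_r$ converges and $\mathbf S_t\to0$. Fix such a sequence $(\xi_t)$.

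Consider two trajectories driven by this sequence that stay, from time $T$ on, in the closed ball of radius $\delta\le1$ about $\mathbf u^*$. Their difference satisfies
$$\Delta_{t+1}=\big(I-\mu(t)(\mathbf H+\mathbf Z_t+\mathbf F_t)\big)\Delta_t,\qquad |\mathbf F_t|\le K^*\delta,$$
where $K^*$ is a deterministic bound on the third derivatives of $\ell$ near $\mathbf u^*$. Put $\Delta_t'=(I-\mathbf S_t)\Delta_t$. Since $\mathbf S_t=\mu(t)\mathbf Z_t+\mathbf S_{t+1}$, for large $t$ we get
$$\Delta'_{t+1}=(I-\mu(t)\mathbf H+\mu(t)\mathbf G_t)\Delta'_t,$$
$$\mathbf G_t=\big[\mathbf S_{t+1}(\mathbf H+\mathbf Z_t+\mathbf F_t)-\mathbf H\mathbf S_t-\mathbf F_t\big](I-\mathbf S_t)^{-1}.$$
Choose $\delta$ with $K^*\delta\le\lambda/16$. For all sufficiently large $T$, independently of the two trajectories, we have $|\mathbf G_t|\le\lambda/8$ and $\mu(t)|\mathbf H|\le1$ for $t\ge T$.

Let $X_t=|\Pi\Delta'_t|$ and $Y_t=|(I-\Pi)\Delta'_t|$. Then
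$$X_{t+1}-Y_{t+1}\ge X_t-Y_t+\mu(t)\lambda X_t-\tfrac14\mu(t)\lambda(X_t+Y_t).$$
If $X_T>Y_T$, the difference $X_t-Y_t$ grows at each step by a factor of at least $1+\mu(t)\lambda/2$. It then diverges, which is impossible inside the ball. So $X_T\le Y_T$.

The states at time $T$ that remain in the ball thus form a closed set whose image under $I-\mathbf S_T$ meets each translate of the range of $\Pi$ at most once. This set has Lebesgue measure zero. By the first paragraph and Fubini's theorem, the probability of eventually staying in the ball is zero. The interiors of countably many such balls cover all points where $\nabla^2V$ has a negative eigenvalue. **Q.E.D.**

**Theorem 3:** *Under Assumption 1, in both Case F and Case S, $\mathbf u(t)$ converges with probability one. The limit network satisfies*
$$y-\tilde f=R_my\ \text{ for every fault pattern},\qquad \mathcal E=B_m(y)=\min_{\mathbf w}\mathcal E.$$
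*In Case S, these quantities refer to the limiting basis functions.*

**(Proof)** The function $V$ is a polynomial in $\mathbf w$. Its coefficients are analytic in $\boldsymbol\theta$, because the data are bounded and the sigmoid is bounded and holomorphic on a strip about the real axis.

Put $\zeta_t=\nabla\ell(\mathbf u(t);\xi_t)-\nabla V(\mathbf u(t))$. By (21), the martingale differences $\mu(t)\tau(t)^2\zeta_t$ have deterministic square-summable bounds. Their sum therefore converges with probability one.

Theorem 2 and Lemma 5 show that $\mathbf u(t)$ converges to a stationary point. By Lemma 6, the Hessian there is positive semidefinite, and so is its $\mathbf w$ block. Theorem 1 completes the proof. **Q.E.D.**

## VI. Fault Tolerance of the Trained Network

By Theorem 3, the error of the limit network is $B_m(y)$. We now examine how robust and how small this error is.

### A. Other Fault Rates and Worst-Case Faults

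**Theorem 4:** *Operate the limit network of Theorem 3, with unchanged weights, under independent faults of rates $p_1',\dots,p_m'\in[0,1]$. Its mean square error is at most*
$$B_m(y)\prod_{i=1}^m\max\{1,p_i'/p\}.$$
*In particular, the error is at most $B_m(y)$ at all rates $p_i'\le p$, including fault-free operation. If any $f$ nodes are dead and the others work, it is at most $p^{-f}B_m(y)$.*

**(Proof)** Let $E'$ denote expectation at the new rates, and let $C_i$ be the product of the first $i$ factors. We show by induction that $E'[(R_ih)^2]\le C_iB_i(h)$ for all $h$.

Put $h'=h-s_i^{-1}B_{i-1}(h,\phi_i)\phi_i$, $X=B_{i-1}(h)$ and $Y=B_{i-1}(h')$. Then $0\le Y\le X$, and (9) reads $B_i(h)=Y+p(X-Y)$. By (10), $R_ih$ equals $R_{i-1}h$ if $b_i=0$ and $R_{i-1}h'$ if $b_i=1$. Hence
$$E'[(R_ih)^2]\le C_{i-1}\big(Y+p_i'(X-Y)\big)\le C_iB_i(h).$$
Take $i=m$ and $h=y$. **Q.E.D.**

### B. Number of Nodes Required

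For the fault-free problem (2), put $\Gamma=\log\det M$. The quantity $e^{-\Gamma/2}$ is the determinant part of MacKay's Occam factor [24]. It turns out to govern the number of spare nodes.

**Theorem 5:** *(a) For any problem (2) with $k$ basis functions, one can repeat these functions to obtain a lateral network with*
$$m<k+\frac{\Gamma}{\log(1/p)}$$
*nodes such that $B_m(h)\le J(h)$ for every $h$.*

*(b) Conversely, every lateral network with $m$ nodes has $\mathcal E\ge J(y)$ for a problem (2) on its own basis functions with $k=m$ and $\Gamma=m\log(1/p)$.*

*Consequently, fix any family of basis functions, and let $m(\epsilon)$ be the least size of a lateral network over this family with $\mathcal E\le\epsilon$. Then*
$$m(\epsilon)\le\inf\Big\{k+\frac{\Gamma}{\log(1/p)}:\ J(y)\le\epsilon\Big\}\le2\,m(\epsilon),$$
*where the infimum is over all problems (2) on the family.*

**(Proof)** Let $M_j$ be the operator (3) for the first $j$ functions, and let $\sigma_j=\langle\phi_j,M_{j-1}^{-1}\phi_j\rangle$. Use $r_j$ consecutive copies of $\phi_j$, where
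$$r_j=\Big\lceil\frac{\log(1+\sigma_j/\alpha_j)}{\log(1/p)}\Big\rceil.$$
By (4), $\sum_j\log(1+\sigma_j/\alpha_j)=\Gamma$. This gives the bound on $m$.

Suppose that the operator $Q$ of (8) satisfies $Q\succeq M_{j-1}$ before block $j$. The block adds $\lambda\,\phi_j\otimes\phi_j$ for some $\lambda>0$. By (4) and (9),
$$1+\lambda\sigma_j\ge1+\lambda\langle\phi_j,Q^{-1}\phi_j\rangle=p^{-r_j}\ge1+\sigma_j/\alpha_j.$$
Thus $\lambda\ge1/\alpha_j$. By induction $Q_m\succeq M$, which proves (a). For (b), take $\alpha_i=\kappa s_i$ and use (9) and (12). **Q.E.D.**

### C. Approximation Rates

Let $\Phi$ be a family of basis functions with $0<\|\phi\|\le1$. The *variation norm* $\|h\|_\Phi$ is the infimum of all $c>0$ such that $h/c$ lies in the closed convex hull of $\Phi\cup(-\Phi)$. The Kolmogorov widths of $\Phi$ are
$$\delta_k=\inf_{\dim U\le k}\ \sup_{\phi\in\Phi}\operatorname{dist}(\phi,U),$$
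where $U$ ranges over linear subspaces of $L^2(P)$.

**Assumption 2:** There are $C_0,\rho>0$ with $\delta_k\le C_0k^{-\rho}$ for all $k\ge1$. We write $\nu=1+2\rho$.

**Lemma 7:** *Under Assumption 2, there is $C_1=C_1(C_0,\rho)$ such that, for finitely many $\phi_i\in\Phi$ and $\gamma_i>0$,*
$$\log\det\Big(I+\sum_i\gamma_i\,\phi_i\otimes\phi_i\Big)\le C_1\Big(\sum_i\gamma_i\Big)^{1/\nu}.$$

**(Proof)** Let $T=\sum_i\gamma_i$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\sum_i\gamma_i\,\phi_i\otimes\phi_i$. For every subspace $U$ of dimension at most $k$, Ky Fan's principle gives
$$\sum_{j>k}\lambda_j\le\sum_i\gamma_i\operatorname{dist}(\phi_i,U)^2.$$
Hence $\sum_{j>k}\lambda_j\le T\delta_k^2$. We obtain $\lambda_1\le T$, and $\lambda_j\le2T\delta_{\lfloor j/2\rfloor}^2/j$ for $j\ge2$. So $\lambda_j\le C'Tj^{-\nu}$ for some $C'=C'(C_0,\rho)$. Finally,
$$\sum_j\log(1+\lambda_j)\le\int_0^\infty\log(1+C'Tx^{-\nu})\,dx=(C'T)^{1/\nu}\int_0^\infty\log(1+x^{-\nu})\,dx.$$
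The last integral is finite because $\nu>1$. **Q.E.D.**

Lemma 7 and Theorem 5 already give a useful bound. A fault-free network on $k$ functions from $\Phi$, with a common decay constant $\alpha$, needs at most $C_1(k/\alpha)^{1/\nu}/\log(1/p)$ spare nodes. With these spares, fault injection reaches an error no larger than the fault-free error plus penalty.

For the best rates, we select the basis functions in the manner of cascade-correlation [25]. Let $\tilde f_{i-1}$ be the limit network of Theorem 3 on the fixed functions $\phi_1,\dots,\phi_{i-1}$, with $\tilde f_0=0$. Choose $\phi_i\in\Phi$ such that

$$\big|E[(y-\tilde f_{i-1})\phi_i]\big|\ge\tfrac12\sup_{\phi\in\Phi}\big|E[(y-\tilde f_{i-1})\phi]\big|. \tag{23}$$

By (11), the correlation in (23) equals $B_{i-1}(y,\phi)$, so it can also be computed from (8).

The next proof adapts the fault-free analysis of the orthogonal greedy algorithm [26], [27]. With faults, the residual is no longer orthogonal to the selected functions, and a determinant estimate takes the place of orthogonality.

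**Theorem 6:** *Let Assumption 2 hold and select $\phi_1,\dots,\phi_m$ by (23). Train the network in Case F under Assumption 1. With probability one, the limit satisfies*

$$\mathcal E\le\|y-h\|^2+\frac{C\,\|h\|_\Phi^2}{((1-p)m)^{1+2\rho}} \tag{24}$$

*for every $h$ of finite variation norm. The constant $C$ depends only on $C_0$ and $\rho$.*

**(Proof)** By Theorem 3, $\mathcal E=B_m(y)$. Let $\Delta_i=B_i(y)-\|y-h\|^2$. This sequence is nonincreasing, and we may assume that $\Delta_m>0$.

Put $e=Q_{i-1}^{-1}y$. Since $Q_{i-1}\succeq I$, we have $\|e\|^2\le B_{i-1}(y)$. By (23),
$$B_{i-1}(y)=\langle e,y-h\rangle+\langle e,h\rangle\le\tfrac12B_{i-1}(y)+\tfrac12\|y-h\|^2+2\|h\|_\Phi|B_{i-1}(y,\phi_i)|.$$
Thus $\Delta_{i-1}\le4\|h\|_\Phi|B_{i-1}(y,\phi_i)|$. Together with (9), this gives
$$\frac1{\Delta_i}-\frac1{\Delta_{i-1}}\ge\frac{\Delta_{i-1}-\Delta_i}{\Delta_{i-1}^2}\ge\frac{q}{16\|h\|_\Phi^2\,s_i}.$$
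Summing over $i$, we obtain

$$\Delta_m\le\frac{16\|h\|_\Phi^2}{T},\qquad T=\sum_{i=1}^m\frac q{s_i}. \tag{25}$$

It remains to bound $T$ from below. Define
$$\hat Q_i=I+\sum_{j\le i}\frac q{s_j}\,\phi_j\otimes\phi_j=I+p(Q_i-I).$$
Since $\hat Q_{i-1}\preceq Q_{i-1}$, we have $\langle\phi_i,\hat Q_{i-1}^{-1}\phi_i\rangle\ge s_i$. By (4), $\det\hat Q_i\ge(1+q)\det\hat Q_{i-1}$. Lemma 7 now yields
$$qm\log2\le m\log(1+q)\le\log\det\hat Q_m\le C_1T^{1/\nu}.$$
Substitution in (25) proves (24), with $C=16(C_1/\log2)^\nu$. **Q.E.D.**

**Corollary 1:** *Let $\mathbf x$ have a bounded density on the unit ball of $R^n$, and let $y=h(\mathbf x)$. With probability one, the procedure of Theorem 6 gives*
$$\mathcal E\le C\|h\|_\Phi^2\,((1-p)m)^{-1-1/n}$$
*when $\Phi$ consists of all sigmoid basis functions, and*
$$\mathcal E\le C\|h\|_\Phi^2\,((1-p)m)^{-1-3/n}$$
*when $\Phi$ consists of the nonzero functions $\frac12\max\{\mathbf a^T\mathbf x+c,0\}$ with $|\mathbf a|=1$ and $|c|\le1$. The constant $C$ depends only on $n$ and the density bound.*

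**(Proof)** The parameter set $\{|\mathbf a|=1,\ |c|\le1\}$ has an $\epsilon$-net with $O(\epsilon^{-n})$ points. Within the ball, the half-space $\{\mathbf a^T\mathbf x+c\ge0\}$ and that of a nearest net point differ only where $|\mathbf a^T\mathbf x+c|=O(\epsilon)$. This set has probability $O(\epsilon)$.

Every half-space indicator is therefore within $O(\epsilon^{1/2})$ of the span of the net indicators. A sigmoid is an average of half-space indicators, so the same holds for it. Thus Assumption 2 holds with $\rho=1/(2n)$.

For rectified linear functions, use the span of the net indicators and their products with $x_1,\dots,x_n$. Multiplying $\mathbf a^T\mathbf x+c$ by the nearest net indicator makes an error $O(\epsilon)$ on a set of probability $O(\epsilon)$, and no error elsewhere. The distance is $O(\epsilon^{3/2})$, so $\rho=3/(2n)$. Now apply Theorem 6. **Q.E.D.**

These are the fault-free rates of [13], [14]. For $n=1$, for instance, rectified linear nodes give an error $O(m^{-4})$ at every fixed fault rate, whereas Lemma 1 confines layered networks to order $m^{-1}$.

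The effective size $(1-p)m$ is of the right order. By (18), the output always lies in the span of the basis functions of the surviving nodes. By Markov's inequality, at most $2(1-p)m$ nodes survive with probability at least one half. Every lateral network therefore has an error at least half that of the best fault-free network with $\lfloor2(1-p)m\rfloor$ nodes from the same family. A better rate than (24) would imply a better fault-free rate.

## VII. Conclusion

With lateral links, on-line node fault injection learns to correct faults as they occur. Under Assumption 1, it converges with probability one to the best lateral network for its basis functions (Theorem 3). The limit also tolerates lower fault rates and small worst-case fault sets (Theorem 4). With greedy selection, it attains the fault-free approximation bounds for a constant multiple of the expected number of working nodes (Theorem 6).

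The results have three limitations. The $m(m-1)/2$ lateral links are assumed reliable and are not counted in the size. No bound is given on the training time, or on the cost of the search (23), which is the same search as in fault-free greedy training. Finally, sigmoid input weights trained by gradient descent are not shown to be globally optimal, so the rates of Corollary 1 are proved only for greedy selection.
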